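# Max-Min Labeled Spanning Trees and Matroid Bases: A Polylogarithmic Approximation in Quasi-Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given a weighted graph in which each edge has one color, we seek a spanning tree whose lightest color class is as heavy as possible. For $n$ edges and any number of colors, we give a deterministic $O(\log^2 n)$-approximation in time $n^{O(\log n/\log\log n)}$, and an $n^\epsilon$-approximation in polynomial time for every fixed $\epsilon>0$. Both bounds hold for the bases of any matroid given by an independence oracle, even when each color evaluates its elements by a monotone submodular function given by a value oracle. The algorithm is combinatorial.

## 1 Introduction

Let $M$ be a matroid on a set $E$ of $n$ elements, partitioned into nonempty color classes $E_1,\dots,E_q$. Each color $i$ has a monotone submodular function $f_i:2^{E_i}\to\mathbb{Q}_+$ with $f_i(\emptyset)=0$. The *max-min labeled base* problem asks for a base $I$ of $M$ that maximizes $\min_i f_i(I\cap E_i)$. The matroid and the functions are accessed through independence and value oracles. Running times count oracle calls and arithmetic operations, and logarithms are to base 2.

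When $M$ is graphic and each $f_i$ is a sum of edge weights, this is the *WL-max-min spanning tree* problem of Hassin, Monnot and Segev [12]. They solved both unweighted labeled bottleneck spanning tree problems exactly, and gave approximation schemes for the weighted ones when $q$ is fixed. For arbitrary $q$, they proved both weighted versions strongly NP-hard, but obtained an approximation only for the min-max version. We treat the max-min version.

### 1.1 Our results

**Labeled spanning trees and matroid bases.** Previous work: We know of no polylogarithmic or $n^\epsilon$-approximation for WL-max-min spanning tree with arbitrary weights and an arbitrary number of colors.

New results:

1. Max-min labeled base has a deterministic $O(\log n\log 2q)$-approximation in time $n^{O(\log n/\log\log n)}$. For every fixed $\epsilon\in(0,1]$, it has a deterministic $n^\epsilon$-approximation in time $n^{O(1/\epsilon)}$ (Theorem 7 and Corollary 8).
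2. Suppose that some spanning tree gives every color $i$ a weight in a prescribed interval $[a_i,b_i]$. Within the same time bounds we find one with weights in $[a_i/\alpha,3b_i]$, where $\alpha$ is the corresponding ratio above (Corollary 9).

**Max-min allocation.** In the *Santa Claus* problem [4], items are divided among players so as to maximize the smallest value that a player receives. This is the special case in which $E$ consists of player-item pairs and $M$ is the partition matroid that allows one pair per item. Previous work:

1. For additive values, Chakrabarty, Chuzhoy and Khanna [7] gave an $n^\epsilon$-approximation in polynomial time and an $O(\log^{10}n)$-approximation in quasi-polynomial time.
2. For submodular values, Bamas, Morell and Rohwedder [2] obtained an $n^\epsilon$-approximation and a polylogarithmic approximation in the same two regimes. Both papers use randomized rounding of large linear programs.

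New results: The ratio $O(\log n\log 2q)$ is smaller than the polylogarithmic ratios of [7, 2] even in this special case.

### 1.2 Related work

**Allocation and matroids.** Davies, Rothvoss and Zhang [10] and Bamas et al. [1] gave constant-factor algorithms for matroid versions of *restricted* allocation, where a resource has the same value for every player who can use it. In our setting, two parallel elements may have unrelated values. Max-min degree arborescence [5] is a special case of Santa Claus that retains this difficulty. In quasi-polynomial time it has a $(\log\log n)^{O(1)}$-approximation [3], and a recent preprint obtains a constant for a generalization of it [17]. We do not obtain a constant for general matroids.

**Randomized rounding.** Suppose that the colors independently sample independent sets, and the expected incidence vector of the union lies in the matroid polytope. In a partition matroid, the union is covered by $O(\log n)$ independent sets with high probability. Bounds of this kind underlie [7, 2], and they fail for forests.

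To see this, take $K_{r,r^2}$ and let each of $r$ colors own the stars at $r$ vertices of the large side. If every color picks one of its stars uniformly, each edge has probability $1/r$, and this vector is in the forest polytope. Yet every outcome is a copy of $K_{r,r}$, with $r^2$ edges and rank $2r-1$.

**Techniques.** Several of our ingredients have precedents. Layered copies of the instance, and rounds that sacrifice a few satisfied players, appear in [7, 2]. Valuable items are absorbed into a matroid in [10, 1]. Our search is a recursive greedy procedure in the tradition of [8, 9], and the last step adapts the rounding of [15, 6].

The main new ingredient is the analysis. We index layers by a price, and measure the damage to an optimal solution by a price-weighted sum of rank deficiencies. A base exchange theorem lets us redistribute this damage after every greedy step.

## 2 Arbitrary Number of Colors: Hardness Results

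The following simple reduction indicates which guarantees can be expected.

**Theorem 1.** *There is an approximation-preserving reduction from additive Santa Claus to WL-max-min spanning tree in simple series-parallel graphs.*

*Proof.* Let $v_{ij}$ be the value of item $j\in\{1,\dots,s\}$ to player $i$. Take vertices $u_0,\dots,u_s$, and for all $i,j$ join $u_{j-1}$ to $u_j$ by a new two-edge path. Its first edge has color $i$ and weight $v_{ij}$. Its second edge has a color used nowhere else, and its weight is the sum of all values.

A tree of positive value contains every second edge, and therefore exactly one first edge for each $j$. Trees of this form correspond to allocations of the same value. □

Consequently, a ratio of $2-\epsilon$ is NP-hard to achieve [6]. Moreover, by [18], a polynomial-time $n^{o(1)}$-approximation would give a polynomial-time subpolynomial approximation for directed Steiner tree.

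The restriction to one matroid is also necessary. Three-dimensional matching asks whether two partition matroids have a common independent set that meets every color. With two matroids, it is thus NP-hard to decide whether the optimum is positive.

## 3 Arbitrary Number of Colors: Serving One Color

Throughout, we use the parameters

$$L=\lceil\log n\rceil+1,\qquad R=\lfloor\log q\rfloor+1,\qquad \alpha\ge 2^{16}LR,\qquad \tau=1/\alpha,\qquad \beta=2^{-11}.$$

We assume that some independent set $I^*$ has $f_i(I^*\cap E_i)\ge1$ for all $i$, and aim to give every color value at least $\tau$. The set $I^*$ is used only in the analysis. We write $f_i(e\mid X)=f_i(X\cup\{e\})-f_i(X)$.

### 3.1 An auxiliary matroid

An element $e\in E_i$ is *heavy* if $f_i(\{e\})\ge\tau$, and *light* otherwise. Let $S$ be the set of light elements and $P=\{1,\dots,q\}$ the set of colors, regarded as disjoint from $E$.

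Define a matroid $N$ on $P\cup S$ as follows. For $B\subseteq P$ and $Y\subseteq S$, the set $B\cup Y$ is independent if one can add to $Y$ a heavy element of each color in $B$ and obtain an independent set of $M$. This is the matroid induced from $M$ through a bipartite graph [13, Sec. 11.2]. Matroid intersection tests independence in $N$ and finds the heavy elements in polynomial time. Unless stated otherwise, independence and the rank function $r$ refer to $N$.

Let $A$ be the set of colors that have no heavy element in $I^*$. For $i\in A$, order $I^*\cap E_i$ arbitrarily. Let $p(e)$ be the marginal value of $e$ in this order, divided by $f_i(I^*\cap E_i)$, and let $C_i$ consist of the elements with $p(e)>0$. Write $C(W)=\bigcup_{i\in W}C_i$ and $p(Z)=\sum_{e\in Z}p(e)$. By submodularity,

$$p(C_i)=1,\qquad 0<p(e)<\tau\ \text{ for } e\in C_i,\qquad p(Z)\le f_i(Z)\ \text{ for } Z\subseteq C_i. \tag{1}$$

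By the definition of $N$,

$$(P\setminus A)\cup C(A)\ \text{ is independent.} \tag{2}$$

### 3.2 Splitting a rank deficiency

Define the *deficiency* of $D$ over $J$ by

$$\nu(D\mid J)=|D|+r(J)-r(D\cup J).$$

It is a nonnegative integer. Adding one element to $J$ increases it by either 0 or 1. For independent $J$, it is zero exactly when $D$ is disjoint from $J$ and $D\cup J$ is independent.

We use the following theorem of Greene and Magnanti [11]. If $X$ and $Z$ are bases of a matroid and $X^1,\dots,X^t$ partition $X$, then $Z$ has a partition $Z^1,\dots,Z^t$ such that every $(X\setminus X^a)\cup Z^a$ is a base. Parts may be empty.

**Lemma 2.** *Let $J$ be independent, let $W\subseteq J$, and let $D$ be disjoint from $W$. For every partition $D^1,\dots,D^t$ of $D$, there are disjoint sets $W^1,\dots,W^t\subseteq W$ such that $|W^a|\le|D^a|$ for all $a$ and*

$$\sum_a\nu(D^a\mid J\setminus W^a)\le\nu(D\mid J\setminus W).$$

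*Proof.* Put $K=J\setminus W$. Choose a maximal $D'\subseteq D\setminus J$ with $K\cup D'$ independent, so that $|D\setminus D'|=\nu(D\mid K)$. Extend $K\cup W$ and $K\cup D'$ to bases $K\cup W\cup D_0$ and $K\cup D'\cup W_0$ of $K\cup W\cup D'$, where $D_0\subseteq D'$ and $W_0\subseteq W$.

Restrict $N$ to $K\cup W\cup D'$ and contract $K\cup D_0\cup W_0$. In the resulting matroid $N'$, the sets $X=D'\setminus D_0$ and $Z=W\setminus W_0$ are complementary bases. Hence they are also bases of its dual.

Apply the Greene–Magnanti theorem in the dual, with $X^a=X\cap D^a$. We obtain a partition $W^1,\dots,W^t$ of $Z$ with $|W^a|=|X^a|$. Taking complements, each $X^a\cup(Z\setminus W^a)$ is a base of $N'$. Therefore $(J\setminus W^a)\cup(D^a\cap D')$ is independent in $N$, which gives $\nu(D^a\mid J\setminus W^a)\le|D^a\setminus D'|$. Summing over $a$ completes the proof. □

### 3.3 A recursive procedure

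A *state* consists of a set $B\subseteq P$ and disjoint *layers* $Y_k\subseteq S$, $k\in\mathbb{Z}$, such that $B\cup Y_k$ is independent for every $k$. The union of the layers need not be independent.

The *bundle* of color $i$ is $X_i=E_i\cap\bigcup_kY_k$. Colors in $B$ are meant to receive a heavy element, and their bundles are kept empty. We think of $2^k$ as the price of a place in layer $k$, and call $\mu=\sum_k2^k|Y_k|$ the *mass* of the state.

**The algorithm.** The procedure $\mathrm{Serve}(i,\ell)$ is called for a color $i\notin B$ with an empty bundle. An integer $z\le\ell$, shared by all recursive calls, specifies the lowest layer that may be used.

1. While $f_i(X_i)<\beta$:
   - (a) List all *candidates* $(e,k,Q)$, where $e\in S\cap E_i$, $k\ge z$ is an integer, $Q\subseteq B$, and $|Q|\le1$, such that
   $$2^k\le16\cdot2^\ell f_i(e\mid X_i)\quad\text{and}\quad(B\setminus Q)\cup Y_k\cup\{e\}\text{ is independent.}$$
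   - (b) Try the candidates in turn. To try $(e,k,Q)$, record the *credit* $\gamma(e)=f_i(e\mid X_i)$, remove $Q$ from $B$, and add $e$ to $Y_k$. If $Q=\{j\}$, call $\mathrm{Serve}(j,k)$. If $Q=\emptyset$ or this call succeeds, accept the candidate and begin the next iteration. Otherwise, undo the attempt.
   - (c) If no candidate is accepted, undo the whole call and report failure.
2. Report success.

A candidate has positive marginal value, so $e$ is not already in a layer. Since $e$ is light, $2^k<16\tau2^\ell$, and in particular $k<\ell$. Recursive calls concern only colors taken out of $B$, so they do not change existing bundles.

After a successful call, $i$ and every color removed from $B$ have bundles of total credit at least $\beta$. Each bundle is built from the empty set in one call, so submodularity gives

$$f_j(Z)\ge\gamma(Z)\quad\text{for every color } j \text{ and every } Z\subseteq X_j. \tag{3}$$

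**Lemma 3.** *At the start of each iteration, and upon success, $\mathrm{Serve}(i,\ell)$ has increased the mass by at most $2^\ell/32$.*

*Proof.* We use induction on $\ell\ge z$. An accepted candidate $(e,k,Q)$, including its recursive call, adds at most $2\cdot2^k\le32\cdot2^\ell\gamma(e)$. The credits of the accepted elements of color $i$ sum to at most $\beta+\tau\le2\beta$. The total is at most $64\beta2^\ell=2^\ell/32$. □

### 3.4 A sufficient condition for success

For $e\in C(A)$, put $d(e)=\lfloor\log(8p(e))\rfloor$. Then

$$4p(e)<2^{d(e)}\le8p(e)\qquad\text{and}\qquad d(e)\le-8. \tag{4}$$

A *plan* $\Pi=(Z,W,\lambda)$ consists of a set of colors $W\subseteq A$, a set of *seeds* $Z\subseteq C(A\setminus W)$, and an integer *level* $\lambda$ for each seed and each color in $W$. For $j\in W$ and $e\in C_j$, we set $\lambda(e)=\lambda(j)+d(e)$.

Let $W_k$ be the set of colors of level $k$, and let $D_k$ be the set of elements of $Z\cup C(W)$ of level $k$. Informally, the plan proposes to remove $W_k$ from $B$ to make room for $D_k$ in layer $k$. Its *debt* in the current state is

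$$\Delta(\Pi)=\sum_{k\ge z}2^k\,\nu\bigl(D_k\mid(B\setminus W_k)\cup Y_k\bigr)+\sum_{k<z}2^k|D_k|.$$

Removing colors from $B$, or elements from layers, does not increase the debt. Adding an element to $Y_k$ increases it by at most $2^k$.

**Lemma 4.** *Let $\Pi=(Z,W,\lambda)$ be a plan, and let $Z^1,\dots,Z^t$ partition $Z$. In any state, there are disjoint sets $W^1,\dots,W^t\subseteq W\cap B$ such that the plans $\Pi^a=(Z^a,W^a,\lambda)$ satisfy*

$$\sum_a\Delta(\Pi^a)\le\Delta(\Pi)\qquad\text{and}\qquad|W^a_k|\le|D^a_k|\ \text{ for all } a,k.$$

*Proof.* We choose the sets $W_k^a$ in decreasing order of $k$. An element that is not a seed has a lower level than its color. Hence, when we reach $k$, the sets $D_k^a$ are already determined, and they are disjoint subsets of $D_k$.

If $k<z$, put $W_k^a=\emptyset$. Otherwise, apply Lemma 2 to $J=B\cup Y_k$, its subset $W_k\cap B$, and the partition of $D_k$ into the sets $D_k^a$ and a remainder. In both cases, the level-$k$ terms of the debts $\Delta(\Pi^a)$ sum to at most the level-$k$ term of $\Delta(\Pi)$. □

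For $i\in A$, a *plan for $(i,\ell)$* is a plan whose seed set is $C_i$, with $\lambda(e)=\ell+d(e)$ for every seed.

**Lemma 5.** *If some plan for $(i,\ell)$ has debt less than $2^\ell$ when $\mathrm{Serve}(i,\ell)$ is called, then the call succeeds.*

*Proof.* We use induction on $\ell\ge z$. It suffices to exhibit, in each iteration, a candidate that would be accepted if tried. By Lemma 3, the plan has debt less than $2\cdot2^\ell$ at the start of the iteration. Use Lemma 4 in this state to split it into plans $\Pi^e$, one for each seed $e\in C_i$.

Let $G=\{e\in C_i:f_i(e\mid X_i)\ge p(e)/2\}$ and $H=C_i\setminus G$. By (1), monotonicity and submodularity,

$$p(H)\le f_i(H)\le f_i(X_i)+\sum_{e\in H}f_i(e\mid X_i)\le\beta+p(H)/2.$$

Thus $p(G)\ge1-2\beta\ge1/2$, and (4) gives

$$\sum_{e\in G}2^{\lambda(e)}>4\cdot2^\ell p(G)\ge2\cdot2^\ell>\sum_{e\in G}\Delta(\Pi^e).$$

Fix $e\in G$ with $\Delta(\Pi^e)<2^k$, where $k=\lambda(e)$.

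If $W^e$ is nonempty, let $k'$ be the highest level of a color in it. The set $D^e_{k'}$ is nonempty because $|W^e_{k'}|\le|D^e_{k'}|$, and it can contain only the seed. Hence $k'=k$. In all cases, then, $D_k^e=\{e\}$, all other elements of $\Pi^e$ have level below $k$, and $Q=W_k^e$ is a subset of $B$ of size at most one.

Since $\Delta(\Pi^e)<2^k$, we must have $k\ge z$ and $\nu(\{e\}\mid(B\setminus Q)\cup Y_k)=0$. Also,

$$2^k\le8p(e)2^\ell\le16\cdot2^\ell f_i(e\mid X_i).$$

Hence $(e,k,Q)$ is a candidate, and it is accepted if $Q=\emptyset$.

If $Q=\{j\}$, then $(C_j,W^e\setminus\{j\},\lambda)$ is a plan for $(j,k)$. It agrees with $\Pi^e$ below level $k$ and has no elements at other levels. Removing $j$ from $B$ and adding $e$ to $Y_k$ therefore leave its debt below $2^k$. By induction, $\mathrm{Serve}(j,k)$ succeeds. □

## 4 Arbitrary Number of Colors: The Approximation Algorithm

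### 4.1 Making progress

Along with the state, we maintain a set $U\subseteq P\setminus B$ of *waiting* colors, whose bundles are empty. Colors outside $B\cup U$ are called *served*. A *move at level $\ell$* for a color $u\in U$ has one of two forms.

1. Call $\mathrm{Serve}(u,\ell)$.
2. Choose $Q\subseteq B$ with $|Q|\le1$ such that $B'=(B\setminus Q)\cup\{u\}$ is independent, and replace $B$ by $B'$. From each layer $Y_k$ for which $B'\cup Y_k$ is dependent, delete one element to restore independence. If $Q=\{j\}$, call $\mathrm{Serve}(j,\ell)$.

One deletion per layer suffices. Indeed, $(B\setminus Q)\cup Y_k$ is independent, so adding $u$ creates at most one circuit. This circuit meets $Y_k$ because $B'$ is independent.

A move *succeeds* unless its call fails. After a successful move, $u$ leaves $U$. A failed move is undone completely.

**Lemma 6.** *If $z=\ell-L$, $U\ne\emptyset$, and $\mu\le2^\ell|U|/4$, then some move at level $\ell$ succeeds.*

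*Proof.* By (2), the set $(U\setminus A)\cup C(A)$ has deficiency zero over $B\setminus A$. Partition it into $C(A)$ and the singletons of $U\setminus A$, and apply Lemma 2 with $J=B$ and $W=B\cap A$. We obtain disjoint subsets $W'$ and $Q_u$, $u\in U\setminus A$, of $B\cap A$ such that

$$\nu(C(A)\mid B\setminus W')=0,\qquad|Q_u|\le1,\qquad(B\setminus Q_u)\cup\{u\}\text{ is independent.}$$

If some $Q_u$ is empty, a move of the second form succeeds. Otherwise,

$$T=(U\cap A)\cup\bigcup_{u\in U\setminus A}Q_u$$

is a set of exactly $|U|$ colors in $A$, disjoint from $W'$.

We construct a plan $\Pi$ with seeds $C(T)$, at levels $\ell+d(e)$. Start with $D'=C(A)$, and process $k=\ell-1,\dots,z$ while maintaining $\nu(D'\mid B\setminus W')=0$. When we reach $k$, the set $D_k$ is determined by the seeds and the colors chosen at higher levels. It is contained in $D'$, from which only elements of higher levels have been removed.

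Apply Lemma 2 to $J=B$, its subset $W'$, and the partition of $D'$ into $D_k$ and $D'\setminus D_k$. The first resulting set becomes $W_k$. The second replaces $W'$, and $D'\setminus D_k$ replaces $D'$. The invariant is preserved, and the sets $W_k$ are disjoint from each other and from $T$.

For every $k\ge z$ we now have $\nu(D_k\mid B\setminus W_k)=0$. The level-$k$ term of the debt is therefore at most $2^k|Y_k|$. The elements below level $z$ contribute at most $n2^{z-1}\le2^\ell/4$. Hence

$$\Delta(\Pi)\le\mu+2^\ell/4\le2^\ell|U|/2.$$

Split the seeds into the sets $C_j$, $j\in T$, by Lemma 4. For some $j\in T$, this yields a plan for $(j,\ell)$ with debt at most $2^\ell/2$.

If $j\in U$, the first form of move succeeds by Lemma 5. Otherwise, $Q_u=\{j\}$ for some $u$, and we use the second form with this choice. Only the insertion of $u$ into $B$ can increase the debt, and it increases each deficiency by at most one. By (4), all elements of the plan have level at most $\ell-8$, so the total increase is at most $2^{\ell-7}$. Lemma 5 again applies. □

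### 4.2 Max-min labeled base: A polylogarithmic approximation

**The algorithm.** Put $m=3L$ and $q_t=q/2^{t-1}$.

1. Start with $B=\emptyset$, $U=P$, and empty layers.
2. For each round $t=1,\dots,R$, set $\ell=2t$ and $z=\ell-L$, and do the following.
   - (a) While $|U|>q_t/4$, try all moves at level $\ell$ until one succeeds. If none does, stop.
   - (b) For every served color that lost more than $\beta/(2R)$ credit through deletions in this round, delete the rest of its bundle and return the color to $U$.
3. Sort each bundle by nonincreasing credit, and divide it into consecutive *blocks* of exactly $m$ elements and a remainder of fewer than $m$ elements. By matroid intersection, find a set $F$ consisting of one element from each block such that $B\cup F$ is independent.
4. Replace the colors of $B$ by heavy elements that form, together with $F$, an independent set of $M$. Extend this set to a base of $M$ and return it.

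**Theorem 7.** *Let $\alpha\ge2^{16}LR$, and let $a_1,\dots,a_q$ be positive targets. If some independent set of $M$ has value at least $a_i$ in every color $i$, then the algorithm, applied to the functions $f_i/a_i$, returns a base with value at least $a_i/\alpha$ in every color $i$. On every input, it runs in time $n^{O(1+\log n/\log\alpha)}$.*

*Proof.* After scaling, the assumption of Section 3 holds. Every layer that is used has an index between $2-L$ and $2R-1$. Since $R\le L$, there are at most $m$ such layers. The choice of $\alpha$ ensures that

$$\tau\le\frac{\beta}{8mR}. \tag{5}$$

*The rounds.* We show by induction that round $t$ starts with $|U|\le q_t$ and is completed. The bound on $|U|$ holds for $t=1$. Each round $s\le t$ contains at most $q_s$ successful moves, and each of them adds mass at most $4^s/32$ by Lemma 3. Between moves in round $t$, we thus have

$$\mu\le\sum_{s\le t}q_s4^s/32\le q_t4^t/16.$$

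As long as $|U|>q_t/4$, this is less than $2^\ell|U|/4$, so Lemma 6 provides a successful move.

A move deletes at most $m$ elements, each of credit less than $\tau$. By (5), the number of colors returned to $U$ in step 2(b) is at most

$$\frac{q_tm\tau}{\beta/(2R)}\le q_t/4.$$

The round therefore ends with $|U|\le q_t/2=q_{t+1}$.

Since $q_{R+1}<1$, no color is waiting after the last round. Every served color had credit at least $\beta$ when its present bundle was built, and has since lost at most $\beta/(2R)$ per round. Hence $\gamma(X_i)\ge\beta/2$ for all $i\notin B$.

*The rounding.* By Rado's theorem [13, Sec. 11.2], a family of sets has an independent transversal if and only if the union of any $s$ of them has rank at least $s$. Any $s$ blocks contain $sm$ elements, at least $s$ of which lie in a single layer. Each layer is independent in the contraction $N/B$. The set $F$ of step 3 therefore exists.

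The element selected from a block has at least $1/m$ times the total credit of the next block, or of the remainder if the block is last. The first block has total credit at most $m\tau$. By (3) and (5), every color $i\notin B$ satisfies

$$f_i(F\cap E_i)\ge\frac{\gamma(X_i)-m\tau}{m}\ge\frac{\beta}{2m}-\tau\ge\tau.$$

Every color in $B$ receives a heavy element in step 4, and so also has value at least $\tau$.

*The running time.* Each recursive call lowers the level by more than $\log(\alpha/16)$, and the levels within a move lie in $[\ell-L,\ell]$. The recursion depth is thus at most $1+L/\log(\alpha/16)$. A call has at most $n+1$ iterations, each with at most $nL(q+1)$ candidates. There are at most $2q$ successful moves, and each search for a move makes at most $q(q+2)$ attempts. All remaining operations take polynomial time. □

**Corollary 8.** *Max-min labeled base, and in particular WL-max-min spanning tree, has a deterministic $O(\log n\log2q)$-approximation in time $n^{O(\log n/\log\log n)}$. For every fixed $\epsilon\in(0,1]$, it has a deterministic $n^\epsilon$-approximation in time $n^{O(1/\epsilon)}$.*

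*Proof.* Any base is optimal if $\mathrm{OPT}=0$. Otherwise, consider a color attaining the minimum in an optimal base, and let $v$ be the largest singleton value among its elements in that base. Then $v\le\mathrm{OPT}\le nv$. Hence one of the numbers $2^kf_i(\{e\})$, with $e\in E_i$ and $0\le k\le\log n$, lies in $(\mathrm{OPT}/2,\mathrm{OPT}]$.

Try each positive number of this form as a common target, and return the best base found, or any base if none is found. By Theorem 7, this is a $2\alpha$-approximation. Take $\alpha=2^{16}LR$ for the first claim and $\alpha=\lfloor n^\epsilon/2\rfloor$ for the second. The latter choice is admissible unless $n$ is bounded by a function of $\epsilon$, in which case we enumerate all bases. □

### 4.3 Spanning trees: Lower and upper bounds together

Theorem 7 can be combined with the slot rounding of Shmoys and Tardos [15] to control the color weights from both sides.

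**Corollary 9.** *Let the edges have nonnegative weights $w$, and suppose that some spanning tree has color-$i$ weight in $[a_i,b_i]$ for every $i$, where $0\le a_i\le b_i$ are given. For $\alpha\ge2^{16}LR$, a spanning tree with color-$i$ weight in $[a_i/\alpha,3b_i]$ for every $i$ can be found in time $n^{O(1+\log n/\log\alpha)}$, plus time polynomial in the input length.*

*Proof.* Delete all edges of color $i$ that are heavier than $b_i$. Apply Theorem 7 to the colors with $a_i>0$, and prune the result to a minimal forest $F$ with $w(F\cap E_i)\ge a_i/\alpha$ for all $i$. Each $F\cap E_i$ either has at most one edge or has weight less than $2a_i/\alpha$. In both cases its weight is at most $b_i$.

By linear programming, find a point $x$ of the spanning tree polytope with $\sum_{e\in E_i}w(e)x_e\le b_i$ for all $i$. For each color, list the edges by nonincreasing weight and pour their $x$-values into consecutive slots of capacity one. If an edge is divided between two slots, replace it by two parallel copies.

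The resulting vector has total value equal to the size of a spanning tree. It lies in the forest polytope and in the polytope of the partition matroid defined by the slots. The intersection of two matroid polytopes is integral [14, Chap. 41], so matroid intersection finds a spanning tree $T$ that uses each slot at most once.

The first slot of color $i$ contributes at most $b_i$ to $T$. Each later slot contributes at most the fractional weight of the preceding one. Thus $w(T\cap E_i)\le2b_i$. Extending $F$ to a spanning tree with edges of $T$ gives the claimed bounds. □
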